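# DATA-DRIVEN WEIGHTS FOR MINIMAX DIMENSION ESTIMATION ON SMOOTH CONFORMAL REPELLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted entropy estimators remove bias from a dimension estimate by cancelling terms with known exponents. For a fractal distribution these exponents are complex and unknown. We show that the weights can instead be learned by a convex program. We consider Gibbs measures with smooth potentials on smooth conformal repellers, which may be nonlinear and need not have separated pieces. From $n$ independent noiseless samples, our estimator recovers the information dimension with mean squared error $O(1/(n\log n))$. This is the minimax rate over classes with sufficiently many bounded derivatives. Unless the measure is Ahlfors regular, a central limit theorem provides confidence intervals. In contrast, bounded weights on fine scales that are fixed in advance achieve no polynomial rate common to all these classes. A variant estimates the correlation dimension, the Hausdorff dimension of the support and the other generalized dimensions. With a suitably short range of scales its error is $O_P(n^{-1/2+\epsilon})$, from independent samples or, for an invariant measure, from one orbit.

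***Index Terms*—** Dimension estimation, entropy estimation, plug-in estimation, adaptive weights, conformal repellers, minimax rate, central limit theorem

## 1. INTRODUCTION

The dimension of a data source is the rate at which its entropy grows as the resolution is refined. It is usually estimated by a slope across bandwidths, and the main difficulty is bias. Sricharan, Raich and Hero [1] proposed to combine many bandwidths, using weights of small $\ell_1$ norm that annihilate the terms $(k/n)^{i/d}$ in the bias of a $k$-nearest neighbor statistic. Their goal was a dimension estimator with a parametric rate and a predictable error.

On a manifold the dimension is an integer and can be found by rounding. A rate of convergence matters most when the dimension is a real number, as it is for a fractal distribution. In that case the slope may oscillate at all scales, an effect known as lacunarity [2, 3, 4]. The exponents in the bias depend on the unknown distribution, so the constraints that define the weights cannot be written down.

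We show that the goal of [1] can nevertheless be reached, by an estimator that uses only pairwise distances. For independent samples from the classes of smooth conformal repellers defined in Section 2, with enough bounded derivatives, we prove
$$\inf_{\tilde d}\ \sup_\mu\ \mathbb E(\tilde d-d)^2\asymp\frac1{n\log n}.$$
The logarithmic gain arises because each sample carries information on about $\log n$ scales.

The method has two ingredients. First, among filters of bounded norm, we select the one that makes the empirical slope curve flattest. Convolutions commute, so a flat output must have the correct level as soon as *some* filter removes the bias. This principle comes from the adaptive denoising theory of Nemirovski, Juditsky and coauthors [5, 6]. Second, we prove that such a filter exists. The Laplace transform of the slope curve extends meromorphically to the whole plane. Finitely many poles can then be cancelled exactly, and the others can be damped without any information about them.

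Section 2 describes the data. Section 3 analyzes the entropy curve, and Section 4 presents the dimension estimators and the lower bounds. Section 5 concludes. Proofs are given in the appendices.

## 2. DATA MODELS

We consider probability measures $\mu$ with compact support $J\subset\mathbb R^D$. The target is the information dimension
$$d=\lim_{\rho\to0}\frac1{\log\rho}\int\log\mu(B(x,\rho))\,d\mu(x),$$
which exists for both of the following classes.

### 2.1. Smooth conformal repellers

Let $\Lambda\ge10$ and $J\subset B(0,\Lambda)$. Let a map $T$ into $\mathbb R^D$ and a real function $\psi$ be defined on the $1/\Lambda$-neighborhood of $J$. We assume that all their derivatives are bounded and that their $C^2$ norms are at most $\Lambda$. We write $\mu\in\mathcal R(\Lambda)$ if such $T,\psi$ exist with the following properties.

* **(R1)** $T(J)=J=T^{-1}(J)$.
* **(R2)** For $x\in J$, $T'(x)=e^{\ell(x)}O(x)$, with $O(x)$ orthogonal and $\ell(x)\ge1/\Lambda$.
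* **(R3)** $T^k(J\cap B(x,\rho))=J$ whenever $x\in J$, $0<\rho\le1$ and $k\ge\Lambda(1+\log(1/\rho))$.
* **(R4)** $\mu(TE)=\int_Ee^{\psi}d\mu$ for every Borel set $E\subset J$ on which $T$ is injective.

The subclass in which the $C^r$ norms of $T$ and $\psi$ are at most $\Lambda'$ is denoted $\mathcal R(\Lambda,r,\Lambda')$. The statistician knows neither $T$ nor $\psi$.

These are the usual mixing conformal repellers and their conformal Gibbs measures [7, 8]. Examples include strongly separated self-similar measures and their analogues on nonlinear Cantor sets. They also include the Hausdorff measure and the measure of maximal entropy on a hyperbolic Julia set in the plane, connected or not, with $T$ a suitable iterate. In this class $d$ is also the Hausdorff dimension of $\mu$.

### 2.2. Manifolds and fused sources

Let $\mathcal S$ be the smallest class that contains all repeller measures and all smooth positive densities on closed smooth submanifolds, and that is closed under products and under finite mixtures with disjoint supports. A product models independent sensors, and its dimension is the sum of their dimensions. A mixture models data of varying complexity, and its dimension is the mean of the component dimensions.

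## 3. ENTROPY ESTIMATION

Bias cancellation with known exponents is well developed for densities and manifolds [1, 9, 10]. We use a Gaussian kernel, whose smoothness allows an expansion to every order on a fractal. The resulting local statistic is the one behind diffusion-based dimension estimates [11], and its accuracy on manifolds is studied in [12].

The link between lacunarity and poles of a Mellin transform goes back to work on correlation integrals [13], and appears in renewal theory [14] and the theory of complex dimensions [15]. Our analysis extends this link to the entropy curve, which is nonlinear in $\mu$. It uses Ruelle's theory of transfer operators on smooth functions [7].

Sections 3.1 and 3.2 define the curve and its estimator. Section 3.3 describes the sampling error and the bias.

### 3.1. Preliminaries

**Notation.** We write $\mathbb E$ for expectation, $\mathbb V$ for variance and $*$ for convolution in the scale variable. Constants $c,C$ do not depend on $n$. We assume:

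* **(D)** $\mu(B(x,2\rho))\le C\mu(B(x,\rho))$ for $x\in J$ and $\rho>0$, and $J$ is covered by $C\rho^{-d_0}$ balls of radius $\rho$ for $\rho\le1$.

The choice $d_0=D$ is always possible. Every measure in $\mathcal S$ satisfies (D). We use bandwidths $e^{-t}$ with
$$0\le t\le L:=\kappa\log n,\qquad 0<\kappa\le1,\qquad 2\kappa d_0<1 .$$

Put $G_t(x,y)=\exp(-e^{2t}|x-y|^2)$ and $H_t=-\partial_tG_t=2e^{2t}|x-y|^2G_t$. Define
$$Z(x,t)=\int G_t(x,y)\,d\mu(y),\qquad s=-\log Z,\qquad b=\partial_ts,\qquad a(t)=\int b(x,t)\,d\mu(x).$$
We call $a$ the *profile*. It is the slope of the entropy curve $\int s(x,t)\,d\mu(x)$. Under (D), $Z(x,t)\asymp\mu(B(x,e^{-t}))$, so $d$ is the long-run average of $a$.

For $\mu\in\mathcal R(\Lambda)$ and $q\in\mathbb R$, there is a number $\tau(q)$ such that
$$a_q(t):=e^{\tau(q)t}\int Z(x,t)^{q-1}d\mu(x)\asymp1,\qquad t\ge0\tag{1}$$
(see [16] and Appendix B). The generalized dimensions are $\tau(q)/(q-1)$. In particular, $\tau(2)$ is the correlation dimension, $-\tau(0)$ is the Hausdorff dimension of $J$, and $\tau(1)=0$.

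### 3.2. Plug-in estimators

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. with law $\mu$, discarding one sample if $n$ is odd. We split the sample in two as in [1], and let each half serve as reference for the other:
$$\hat b_i(t)=\frac{\sum_jH_t(\mathbf X_i,\mathbf X_j)}{1+\sum_jG_t(\mathbf X_i,\mathbf X_j)},\qquad\hat a(t)=\frac1n\sum_{i=1}^n\hat b_i(t).$$
Here $j$ runs over the half that does not contain $i$.

### 3.3. Main results and consequences

#### 3.3.1. Sampling error

Let $\Theta(y,t)=\int G_t(x,y)Z(x,t)^{-1}d\mu(x)$.

**Theorem 3.1.** *Under (D), the functions $b$, $\Theta$ and $\partial_t\Theta$ are bounded on $J\times[0,\infty)$. For $0\le t\le L$,*
$$\hat a(t)-a(t)=\frac1n\sum_{i=1}^n\big[b(\mathbf X_i,t)-a(t)-\partial_t\Theta(\mathbf X_i,t)\big]+\varrho(t),$$
*where the summands are centered and $(\mathbb E\varrho(t)^2)^{1/2}\le Cn^{-1}e^{d_0t}\log n$. Moreover,*
$$\mathbb E\big(\hat b_i(t)-b(\mathbf X_i,t)\big)^2\le Cn^{-1}e^{d_0t}\log^2n .$$

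Thus $\mathbb E(\hat a(t)-a(t))^2\le C/n$ on $[0,L]$. The remaining problem is that $a(t)$ need not be close to $d$.

#### 3.3.2. Structure of the bias

Set $\alpha=10/\kappa$, $R=e^{\alpha+10}$ and $\Omega=\{-\alpha\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le R\}$. Consider a real function $a$ on $[0,\infty)$ with $|a|\le K$ and Laplace transform $\mathcal A(z)=\int_0^\infty e^{-zt}a(t)\,dt$. We call it *$K$-regular* if there is a polynomial $Q$ such that:

* $Q(0)=1$, and the degree and coefficients of $Q$ are bounded by $K$;
* $zQ(z)\mathcal A(z)$ extends holomorphically to a neighborhood of $\Omega$ and is bounded by $K$ on $\Omega$.

**Theorem 3.2.** *(i) The profile of every $\mu\in\mathcal S$ has a Laplace transform that extends meromorphically to $\mathbb C$. The same holds for $a_q$ when $\mu\in\mathcal R(\Lambda)$. Each of these functions is $K$-regular for some $K$.*

*(ii) There is $r_0=r_0(D,\Lambda,\kappa)$ such that, for $r\ge r_0$ and any $\Lambda'$, a single $K$ serves for the profiles of all $\mu\in\mathcal R(\Lambda,r,\Lambda')$.*

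Let $I=[L/5,\,9L/10]$. Let $\mathcal W$ be the convex set of even integrable functions $w$, supported in $[-L/10,L/10]$, with
$$\int w=1,\qquad\|w\|_*:=\int(1+u^2/L)\,|w(u)|\,du\le2 .$$

**Theorem 3.3.** *Let $a$ be $K$-regular and $c_a=\lim_{z\downarrow0}z\mathcal A(z)$. For $n\ge n_0(K,\kappa)$ there is $w_\star\in\mathcal W$ with*
$$\sup_{t\in I}|(w_\star*a)(t)-c_a|\le C(K,\kappa)/n .$$

For the profile, $c_a=d$ by Abel's theorem. Ideal weights therefore exist, although they depend on $\mu$.

## 4. DIMENSION ESTIMATION

Slope estimators of fractal dimension were popularized by Grassberger and Procaccia [17]. Their sampling error at fixed scales is generically of order $n^{-1/2}$ [18], but this ignores the bias. Cutler and Dawson [19] obtained limit laws for nearest neighbor distances on a logarithmic scale, and Keller [20] gave an estimator of information dimension with standard errors. General consistency results appear in [21], and minimax theory for integer dimension in [22]. To our knowledge, none of these works gives an error of order $n^{-1/2}$ around the true dimension of a nonlinear fractal, or a matching lower bound.

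We first show why the weights must depend on the data. We then define our estimator and state its properties.

### 4.1. Problem formulation

#### 4.1.1. Fixed weights

Two-bandwidth slopes and least squares slopes are linear functionals of the profile, with weights chosen in advance.

**Theorem 4.1.** *Let $\kappa<1/(2D)$, $\epsilon\in(0,1/2)$ and $B>0$. There is $\Lambda$ with the following property. For all nonrandom weights $w_n$ supported in $[\log L,L]$ with $\|w_n\|_1\le B$, every $r\ge2$ and all large $n$,*
$$\sup_{\mu\in\mathcal R(\Lambda,r,\Lambda)}\mathbb E\Big(\int w_n\hat a-d\Big)^2\ge n^{-2\epsilon}.$$

#### 4.1.2. Weighted dimension estimator

Write $\|g\|_I^2=L^{-1}\int_Ig^2$. We choose $\hat w$ by solving, measurably and to within $n^{-1/2}$, the convex program
$$\underset{w\in\mathcal W}{\text{minimize}}\quad V(w):=\min_{c\in\mathbb R}\|w*\hat a-c\|_I .$$
Fix a smooth probability density $\omega$ supported in $[3/10,4/5]$, and put $\omega_L(t)=\omega(t/L)/L$. The estimator is
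$$\hat d=\int\omega_L(t)\,(\hat w*\hat a)(t)\,dt .$$
It uses no information about $\mu$ other than the bound $d_0$.

### 4.2. Main results and consequences

#### 4.2.1. Bias and variance

Let $U(x)=\int\omega_L(t)b(x,t)\,dt$.

**Theorem 4.2.** *Suppose that (D) holds, $d$ exists and the profile is $K$-regular. Then, for large $n$,*
$$\hat d-d=\frac1n\sum_{i=1}^n\big(U(\mathbf X_i)-\mathbb EU\big)+R_n,\qquad\mathbb ER_n^2\le\frac C{nL^2}.$$
*The constant and the threshold for $n$ depend only on $K,\kappa,\omega$ and the constants in (D). In particular, $\mathbb E(\hat d-d)^2=O(1/n)$ for every $\mu\in\mathcal S$.*

To first order, learning the weights removes the bias at no cost in variance.

**Theorem 4.3.** *Let $\kappa<1/(2D)$, $\Lambda'\ge\Lambda\ge10$ and $r\ge r_0(D,\Lambda,\kappa)$. For large $n$,*
$$\frac c{n\log n}\le\inf_{\tilde d}\sup_\mu\mathbb E(\tilde d-d)^2\le\sup_\mu\mathbb E(\hat d-d)^2\le\frac C{n\log n}.$$
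*The suprema are over $\mathcal R(\Lambda,r,\Lambda')$. The infimum is over all measurable functions of $n$ i.i.d. samples, observed with infinite precision.*

#### 4.2.2. Central limit theorem

Let $\hat v$ be the sample variance of the numbers $\int\omega_L\hat b_i$, $1\le i\le n$.

**Theorem 4.4.** *For every $\mu\in\mathcal R(\Lambda)$ there is $\sigma\ge0$ such that*
$$\sqrt{nL}\,(\hat d-d)\Rightarrow N\Big(0,\ \sigma^2\!\int\omega^2\Big).$$
*We have $\sigma=0$ exactly when $\mu$ is Ahlfors regular, that is, $\mu(B(x,\rho))\asymp\rho^d$ for $x\in J$ and $\rho\le1$. In all other cases $(\hat d-d)/\sqrt{\hat v/n}\Rightarrow N(0,1)$.*

### 4.3. Generalized dimensions and dependent data

We now allow any $J$-valued observations such that, for all Lipschitz functions $g$,
$$\mathbb E\Big|\frac1n\sum_ig(\mathbf X_i)-\int g\,d\mu\Big|^2\le\frac Cn\|g\|_{\rm Lip}^2.\tag{2}$$
This holds for i.i.d. samples. If $\mu$ is $T$-invariant, it also holds for an orbit $\mathbf X_i=T^i\mathbf X_0$ with $\mathbf X_0\sim\mu$, by (B.2) below. Define
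$$\hat Z(x,t)=\frac1n\sum_jG_t(x,\mathbf X_j),\qquad\hat\Gamma(t)=\frac1n\sum_i\hat Z(\mathbf X_i,t)^{q-1},\qquad\tilde\tau=-\frac{\log\hat\Gamma(L)}L .$$
Let $(\hat\tau,\hat w,\hat c)$ minimize, to within $1/n$,
$$\sup_{t\in I}\big|\big(w*(e^{\tau'\cdot}\hat\Gamma)\big)(t)-c\big|\qquad\text{over}\quad|\tau'-\tilde\tau|\le L^{-3/4},\quad w\in\mathcal W,\quad c\ge1/L .$$

**Theorem 4.5.** *Let $\mu\in\mathcal R(\Lambda)$, $q\ne1$ and $\epsilon>0$, and assume (2). For every sufficiently small $\kappa$, depending on $\mu,q,\epsilon$,*
$$\hat\tau-\tau(q)=O_P(n^{-1/2+\epsilon}).$$

## 5. CONCLUSION

We replaced the prescribed bias constraints of [1] by the requirement that the filtered profile be flat. This gives the minimax rate for information dimension on smooth conformal repellers, and confidence intervals when the measure is not Ahlfors regular. It also gives the parametric rate on their products and separated mixtures with manifolds, and a nearly parametric rate for the generalized dimensions of repellers.

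The results are asymptotic, the constants in the proofs are large, and we report no experiments. We have not determined the smallest admissible $r_0$, or whether Theorem 4.5 is sharp. Noisy observations and general nonconformal attractors are not covered.

## APPENDIX A. PROOF OF THEOREM 3.1

Doubling gives $\mu(B(x,\lambda\rho))\le C\lambda^\gamma\mu(B(x,\rho))$ for $\lambda\ge1$ and some $\gamma$. Summing over annuli shows that $Z(x,t)\asymp\mu(B(x,e^{-t}))$ and
$$\int(e^t|x-y|)^kG_t(x,y)\,d\mu(y)\le C_kZ(x,t),\qquad x\in J.\tag{A.1}$$
Hence $b$ is bounded. Also $Z(y,t)\le C(1+e^t|x-y|)^\gamma Z(x,t)$ on $J$, so (A.1) bounds both $\Theta$ and
$$-\partial_t\Theta(y,t)=\int\frac{H_t(x,y)-b(x,t)G_t(x,y)}{Z(x,t)}\,d\mu(x).$$
Since $\int\Theta\,d\mu=1$, the function $\partial_t\Theta$ is centered. Covering $J$ by balls of radius $e^{-t}/2$ gives $\int Z^{-1}d\mu\le Ce^{d_0t}$.

Fix $x,t$ and put $M=n/2$. Let $\bar G,\bar H$ be the kernel averages over one half of the sample, and let $\hat b=\bar H/(\bar G+1/M)$. Since $H_t\le2(G_t+1/M)\log M$, we have $0\le\hat b\le2\log M$. Set
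$$\Delta=\frac{\bar H-b\bar G}Z,\qquad E_1=\Delta-\frac b{MZ},\qquad E_2=1-\frac{\bar G+1/M}Z .$$
Then $\hat b-b=E_1+(\hat b-b)E_2$. Substituting this identity into itself gives
$$\hat b-b-\Delta=-\frac b{MZ}+E_1E_2+(\hat b-b)E_2^2 .$$
If $MZ\ge1$, Rosenthal's inequality gives $\mathbb EE_j^4\le C(MZ)^{-2}$. If $MZ<1$, we use the bound on $\hat b$ and $\mathbb E\Delta^2\le C/(MZ)$. In both cases
$$\|\hat b-b-\Delta\|_{L^2}\le\frac{C\log M}{MZ},\qquad\mathbb E(\hat b-b)^2\le\frac{C\log^2M}{MZ}.$$
Integrating the second bound in $x$ proves the last assertion of the theorem.

Condition on the reference half. The average of $\hat b-b$ over the other half differs from $\int(\hat b-b)\,d\mu$ by at most $Cn^{-1}e^{d_0t/2}\log n$ in $L^2$. By Minkowski's inequality, that integral differs from $\int\Delta\,d\mu$ by at most $Cn^{-1}e^{d_0t}\log n$ in $L^2$. Finally, $\int\Delta\,d\mu$ is the average of $-\partial_t\Theta$ over the reference half. Exchange the halves and average. ∎

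## APPENDIX B. FACTS ABOUT REPELLERS

These facts are standard [8]. We include the arguments because we need constants that depend only on $D$ and $\Lambda$, except in the discussion of $q\neq1$.

**Inverse branches.** Near $J$, extend $\ell$ as $D^{-1}\log|\det T'|$ and $O$ as the orthogonal polar factor of $T'$. There are $\delta>0$ and $\theta<1$ such that $\|(T')^{-1}\|\le\theta$ and $\ell\ge1/(2\Lambda)$ on the $\delta$-neighborhood of $J$. Each point has boundedly many preimages there. For $y\in J$, an inverse branch $\phi_y$ is defined on $B(Ty,\delta)$. It is $\theta$-Lipschitz, sends $Ty$ to $y$, and maps points of $J$ into $J$.

**Mass of balls.** Write $g_k=\sum_{j<k}g\circ T^j$, and let $k(x,t)$ be the least $k$ with $\ell_k(x)\ge t$. By (R3) and (R4), balls of radius $\delta$ centered in $J$ have mass at least $c$.

For nearby $x,y\in J$, (R2) gives $|Tx-Ty|=e^{\ell(x)}|x-y|(1+O(|x-y|))$, and these errors are summable along inverse orbits. So the branch of $T^{-k}$ through $x$ maps $J\cap B(T^kx,\delta)$ to a set lying between the traces on $J$ of two balls about $x$, with radii comparable to $e^{-\ell_k(x)}$. By (R4), this set has mass comparable to $e^{-\psi_k(x)}$. Doubling follows, and
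$$s(x,t)=\psi_{k(x,t)}(x)+O(1).\tag{B.1}$$

Let $\tau=\tau(q)$ be the number for which $\tau\ell-q\psi$ has zero pressure. There is a probability measure $\mu_q$ on $J$ satisfying (R4) with $q\psi-\tau\ell$ in place of $\psi$ [8]. The same argument gives $\mu_q(B(x,\rho))\asymp\mu(B(x,\rho))^q\rho^{-\tau}$. Summing over a maximal $\rho$-separated set proves (1).

**Spectral gap.** Let $\mathcal Lg(x)=\sum_{Ty=x}e^{-\psi(y)}g(y)$ on $\mathrm{Lip}(J)$. By (R4), $\mathcal L$ preserves $\mu$-integrals. Let $\mathcal K$ consist of the positive $g$ with $\int g\,d\mu=1$ whose logarithm is $K_0$-Lipschitz at distances below $\delta$. For large $K_0$, the operator $\mathcal L$ improves this constant to $\theta(K_0+\Lambda)\le\frac{1+\theta}2K_0$.

Members of $\mathcal K$ have bounded Lipschitz norm, and each is at least $e^{-K_0\delta}$ on some $\delta$-ball. By (R3), $\mathcal L^{k_0}g\ge c$ for a fixed $k_0$. Hence $\mathcal L^{k_0}g=\eta+(1-\eta)\tilde g$, with $\tilde g\in\mathcal K$ and a fixed small $\eta>0$. Every centered Lipschitz function is a controlled multiple of a difference of two members of $\mathcal K$. Iteration therefore gives
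$$\Big\|\mathcal L^kg-h\int g\,d\mu\Big\|_{\rm Lip}\le Ce^{-ck}\|g\|_{\rm Lip},\qquad h=\lim_k\mathcal L^k1\asymp1.\tag{B.2}$$
The measure $\pi=h\mu$ is invariant and mixing.

**Fluctuations.** Put $d=\pi(\psi)/\pi(\ell)$, $g=\psi-d\ell$ and $v=\sum_{k\ge1}h^{-1}\mathcal L^k(hg)$. By (B.2), $v$ is bounded. The function $\zeta=g+v-v\circ T$ satisfies $\mathcal L(h\zeta)=0$, so the $\zeta\circ T^j$ are bounded reverse martingale differences under $\pi$.

By (B.1), $s(x,t)-dt=\zeta_{k(x,t)}(x)+O(1)$, and $k(x,t)\le\Lambda t+1$. The inequalities of Doob and Burkholder give
$$\int|s(x,t)-dt|^4d\mu(x)\le C(1+t)^2.\tag{B.3}$$
In particular, $d$ is the information dimension.

The invariance principle for stationary ergodic martingale differences applies under $\pi$. Such a limit theorem for ergodic sums persists under every probability measure absolutely continuous with respect to $\pi$ [23]. Since $k(x,t)/t\to1/\pi(\ell)$ almost surely, we obtain, for $\mathbf X\sim\mu$ and a standard Brownian motion $\mathbf B$,
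$$L^{-1/2}\big(s(\mathbf X,Lu)-dLu\big)_{0\le u\le1}\Rightarrow\sigma\mathbf B,\qquad\sigma^2=\pi(\zeta^2)/\pi(\ell).\tag{B.4}$$
If $\sigma=0$, then $\zeta=0$ and $s-dt$ is bounded, which is Ahlfors regularity. The converse follows from (B.4).

## APPENDIX C. PROOF OF THEOREM 3.2

We first treat repellers, with $q$ fixed and $\tau=\tau(q)$. Put $Y(x,t)=e^{\tau t}Z(x,t)^{q-1}$, and fix an integer $N>\alpha$. For $q=1$ we have $Y=1$, and all bounds are uniform over the class.

**Step 1: local moments.** Let $\nu_{x,t}$ be the law of $u=e^t(y-x)$ when $y$ has law $G_t(x,y)\,d\mu(y)/Z(x,t)$. By (A.1), each of its moments is uniformly bounded.

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$ in $u_1,\dots,u_k\in\mathbb R^D$, normed by the supremum over the product of unit balls. Write $\langle P\rangle_{x,t}=\int P\,d\nu_{x,t}^{\otimes k}$. A product of brackets is again a bracket, after introducing new variables. Note that $b=\langle2|u_1|^2\rangle$.

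**Step 2: change of scale.** We claim that there are $k'$ and linear maps $M_j(y):\mathcal P_k\to\mathcal P_{k'}$ such that, for $y\in J$, $x=Ty$ and $t\ge0$,
$$\big(Y\langle P\rangle\big)_{y,t+\ell(y)}=e^{\tau\ell(y)-(q-1)\psi(y)}\,Y(x,t)\Big[\sum_{j<N}e^{-jt}\langle M_j(y)P\rangle_{x,t}+O(e^{-Nt}\|P\|)\Big].\tag{C.1}$$
Here $M_0(y)P=P(O(y)^{-1}u_1,\dots,O(y)^{-1}u_k)$ is an isometry of $\mathcal P_k$.

By (B.1), $Z(y,t+\ell(y))\asymp Z(x,t)$, so it suffices to consider small $\varepsilon=e^{-t}$. Substitute $y'=\phi_y(x+\varepsilon u)$ in each integral, and put
$$v_\varepsilon(u)=\frac{e^{\ell(y)}(y'-y)}\varepsilon,\qquad\Xi_\varepsilon(u)=\exp\{|u|^2-|v_\varepsilon(u)|^2-\psi(y')+\psi(y)\}.$$
By (R2), $v_0(u)=O(y)^{-1}u$ and $\Xi_0=1$. Points $y'$ not covered by $|u|\le\varepsilon^{-1/4}$ have rescaled distance at least $c\varepsilon^{-1/4}$ from $y$. The moment bounds make their contribution $O(\varepsilon^N)$. Thus (R4) gives
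$$\frac{(Z^k\langle P\rangle)_{y,t+\ell(y)}}{e^{-k\psi(y)}Z(x,t)^k}=\int_{\max|u_i|\le\varepsilon^{-1/4}}P\big(v_\varepsilon(u_1),\dots,v_\varepsilon(u_k)\big)\prod_i\Xi_\varepsilon(u_i)\,d\nu_{x,t}^{\otimes k}+O(\varepsilon^N\|P\|).$$

In this region the exponent in $\Xi_\varepsilon$ is $O(\varepsilon(1+|u|^3))=O(1)$. Taylor expansion of the integrand in $\varepsilon$ has coefficients polynomial in the $u_i$, and remainder $O(\varepsilon^N\|P\|(1+\max|u_i|)^C)$. After expanding, we remove the restriction on the $u_i$ at cost $O(\varepsilon^N\|P\|)$.

Taking $k=1$ and $P=1$ gives the expansion of $Z(y,t+\ell(y))/(e^{-\psi(y)}Z(x,t))$, with leading term one. Raise it to the power $q-1-k$ by the binomial series and multiply the two expansions. This proves (C.1).

The entries of $M_j(y)$ are polynomials in $e^{\pm\ell(y)}$, the entries of $O(y)$, and derivatives of $T,\psi$ of order at most $N$. They therefore extend smoothly to a neighborhood of $J$.

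**Step 3: a renewal identity.** Let $C^p$ denote the space of $\mathcal P_k$-valued functions on $\mathbb R^D$ with bounded continuous derivatives up to order $p$. We choose $p$ in Step 4. For $\operatorname{Re}z>0$, define the functional
$$\mathcal F_k(z)\Phi=\int_0^\infty e^{-zt}\int Y(y,t)\langle\Phi(y)\rangle_{y,t}\,d\mu(y)\,dt .$$
By (1), its norm is at most $C/\operatorname{Re}z$. Let $\chi$ be a smooth cutoff, equal to one on $J$ and supported in its $\delta$-neighborhood, with derivatives bounded in terms of $\delta$. Put
$$\mathcal L_{j,z}\Phi(x)=\sum_{Ty=x}\chi(y)\,e^{-q\psi(y)+(\tau-z)\ell(y)}M_j(y)\Phi(y).$$
Split the $t$-integral at $\ell(y)$, apply (C.1), and change variables by (R4). This yields
$$\mathcal F_k(z)(1-\mathcal L_{0,z})=\sum_{j=1}^{N-1}\mathcal F_{k'}(z+j)\mathcal L_{j,z}+\mathcal E(z).\tag{C.2}$$
The term $\mathcal E$ collects the integral over $[0,\ell(y)]$ and the remainder in (C.1). By (1), it is holomorphic and locally bounded on $\operatorname{Re}z>-N$. The operators $\mathcal L_{j,z}$ are entire in $z$ and lose no derivatives.

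**Step 4: inversion.** Let $\Omega_j=\{\operatorname{Re}z>-j,\ |\operatorname{Im}z|<R+1\}$. Call a function on $\Omega_j$ *tame* if it is a quotient $g/f$ of holomorphic functions, where $f$ is scalar and $f(z)\to1$ as $z\to+\infty$ along the real axis. When working over a class of measures, we require this limit and the local bounds on $f,g$ to be uniform. Sums, products and right shifts of the argument preserve tameness.

For $z\in\Omega_N$, the chain rule gives
$$\|\mathcal L_{0,z}\Phi\|_{C^p}\le C_N\theta^p\|\Phi\|_{C^p}+C\|\Phi\|_{C^{p-1}} .$$
The constant $C_N$ is independent of $p$ and $k$, because $M_0$ is an isometry. For $q=1$ it depends only on $D,\Lambda,N$. Choose $p$ with $2C_N\theta^p\le1/4$, and set $r_0=p+N+2$.

Mollification $\Pi_0$ at width $\beta$ satisfies $\|(1-\Pi_0)\Phi\|_{C^p}\le2\|\Phi\|_{C^p}$ and $\|(1-\Pi_0)\Phi\|_{C^{p-1}}\le\beta\|\Phi\|_{C^p}$. So $\|\mathcal L_{0,z}(1-\Pi_0)\|\le1/3$ for small $\beta$. Only values in $B(0,\Lambda+1)$ matter, and there Riemann sums approximate $\Pi_0$ in operator norm. Hence there is a fixed finite rank operator $\Pi$ with $\|\mathcal L_{0,z}(1-\Pi)\|\le1/2$ on $\Omega_N$.

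Writing $\mathcal B_z=1-\mathcal L_{0,z}(1-\Pi)$, we have
$$1-\mathcal L_{0,z}=\mathcal B_z\big(1-\mathcal B_z^{-1}\mathcal L_{0,z}\Pi\big).$$
Also $\|\mathcal L_{0,z}\|\le C(1+z)^pe^{-z/(2\Lambda)}\to0$ as $z\to+\infty$. By Cramer's rule, $(1-\mathcal L_{0,z})^{-1}$ is tame on $\Omega_N$, with denominator $\det(1-\mathcal B_z^{-1}\mathcal L_{0,z}\Pi)$.

All the $\mathcal F_k$ are tame on $\Omega_0$. If they are all tame on $\Omega_j$ with $j<N$, then (C.2) makes them all tame on $\Omega_{j+1}$. They are therefore tame on $\Omega_N$.

Taking $\Phi=1$ gives the transform of $a_q$. Taking $q=1$ and $\Phi=2|u_1|^2$ gives the transform $\mathcal A$ of the profile. Since $N$ and $R$ may be arbitrarily large, both are meromorphic on $\mathbb C$. The transform of a bounded function has at most a simple pole at zero, and $Q$ can cancel the finitely many other poles in $\Omega$. This proves (i) for repellers.

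**Step 5: uniformity.** Let $q=1$. We first exclude poles near zero. Apply the derivation of (C.2) with $N=1$ and $\Phi=2g(y)|u_1|^2$, where $g\in\mathrm{Lip}(J)$. Since $M_0$ fixes $|u_1|^2$, we get
$$\mathcal A(z)=\mathcal E(z)(1-\mathcal L_z)^{-1}1,\qquad\mathcal L_zg=\mathcal L(e^{-z\ell}g),$$
with $\mathcal E$ holomorphic on $\operatorname{Re}z>-1$.

By (B.2) and analytic perturbation theory, on a disc of uniform radius $\mathcal L_z$ has a simple holomorphic eigenvalue $\lambda(z)$, and the rest of its spectrum stays away from one. Here $\lambda(0)=1$ and $\lambda'(0)=-\pi(\ell)\le-1/\Lambda$. Cauchy's estimates give a uniform $\rho_0\in(0,1)$ such that $\mathcal A$ has no pole in $0<|z|<\rho_0$.

Write $\mathcal A=g/f$ as in Step 4. Take a compact rectangle $\Omega'\subset\Omega_N$ containing $\Omega$ in its interior. Let $Q_1$ be the monic polynomial whose roots $z_i$ are the zeros of $f$ in $\Omega'$, with multiplicity. The denominators $f$ form a normal family with no identically zero limit. By Hurwitz's theorem, $\deg Q_1\le C$ and $|f/Q_1|\ge c$ on $\Omega$. Thus $|Q_1\mathcal A|\le C$ on $\Omega$.

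Take $Q(z)=\prod_{|z_i|\ge\rho_0/2}(1-z/z_i)$. Then $zQ\mathcal A$ is holomorphic near $\Omega$, and uniformly bounded on $\Omega\setminus\{|z|<3\rho_0/4\}$. The maximum principle bounds it on the remaining disc. This proves (ii).

**Step 6: the class $\mathcal S$.** For a smooth positive density on a closed manifold, Laplace's method in tangent coordinates gives $a(t)=d+\sum_{1\le j<N}c_je^{-jt}+O(e^{-Nt})$ for every $N$. For a product, $Z$ factorizes and the profiles add. For a mixture with disjoint supports, the profile is the mixture of the profiles up to $O(\exp(-ce^{2t}))$, and this error has an entire transform. Meromorphy follows in each case. ∎

## APPENDIX D. PROOF OF THEOREM 3.3

Let $\bar Q$ be $Q$ with conjugated coefficients, and put $P(z)=Q(z)Q(-z)\bar Q(z)\bar Q(-z)$. This polynomial is real and even, and $P(0)=1$. Let $m=\lfloor L/10\rfloor$, and let $B_m$ be the $m$-fold convolution of the uniform density on $[-1,1]$. Set
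$$w_\star=P(d/du)B_m,\qquad W_\star(z):=\int e^{-zu}w_\star(u)\,du=P(z)\Big(\frac{\sinh z}z\Big)^m.$$

We have $\|B_m\|_*\le1+1/30$. Since $B_k$ is even and unimodal, $\|B_k'\|_*\le2B_k(0)+2\sqrt k/L$, which tends to zero as $k\to\infty$ with $k\le L$. For fixed $j\ge1$, the derivative $B_m^{(j)}$ is a convolution of $j$ such factors, each with $k\ge\lfloor m/j\rfloor$. The inequality $\|f*g\|_*\le2\|f\|_*\|g\|_*$ gives $\|B_m^{(j)}\|_*\to0$. Hence $w_\star\in\mathcal W$ for large $n$.

For $t\in I$, Laplace inversion gives
$$(w_\star*a)(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{zt}W_\star(z)\mathcal A(z)\,dz .$$
Replace the segment $|\operatorname{Im}z|\le R$ by the other three sides of $\Omega$. The only residue is $c_a$, at zero.

On the left side, $|\sinh z/z|\le e^\alpha$. Its contribution is at most $Ce^{-\alpha(t-m)}\le Ce^{-\alpha L/10}=C/n$.

On the horizontal sides and the two infinite vertical tails, $|e^{zt}\sinh^mz|\le e^L$ and $|z|\ge R$. Their total contribution is at most $Ce^LR^{-m}\le CRe^{-\alpha L/10}=O(1/n)$. ∎

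## APPENDIX E. PROOFS OF THE UPPER BOUNDS

**Theorem 4.2.** Write $(f,g)=\int fg$, $\xi=\hat a-a$ and $\|\xi\|^2=L^{-1}\int_0^L\xi^2$. Theorem 3.1 gives $\mathbb E\|\xi\|^2\le C/n$.

For $w\in\mathcal W$, the function $w*\omega_L-\omega_L$ is supported in $I$ and has integral zero. By evenness and Taylor's formula, its modulus is at most $\frac12\|\omega_L''\|_\infty\int u^2|w|\le CL^{-2}$. Therefore
$$|(w*\omega_L-\omega_L,\,g)|\le CL^{-1}\min_c\|g-c\|_I.\tag{E.1}$$
Theorem 3.3 and the choice of $\hat w$ give
$$V(\hat w)\le V(w_\star)+n^{-1/2}\le2\|\xi\|+Cn^{-1/2}.$$
Apply (E.1) with $w=w_\star$ and $g=\hat w*\hat a$:
$$\hat d=(w_\star*\omega_L,\,\hat w*a)+(w_\star*\omega_L,\,\hat w*\xi)+O\big(L^{-1}V(\hat w)\big).$$

The filters are even and commute, so the first term equals $(\hat w*\omega_L,\,w_\star*a)$. The function $\hat w*\omega_L$ is supported in $I$, with integral one and $L^1$ norm at most two. By Theorem 3.3, this term is $d+O(1/n)$.

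Two applications of (E.1), with $w_\star$ and then $\hat w$, show that the second term is $(\omega_L,\xi)+O(L^{-1}\|\xi\|)$. These bounds hold for every sample, so the dependence of $\hat w$ on $\xi$ is harmless.

Finally, Theorem 3.1 and integration by parts give
$$(\omega_L,\xi)=\frac1n\sum_i\big(U(\mathbf X_i)-\mathbb EU\big)+\frac1n\sum_i\int\omega_L'(t)\Theta(\mathbf X_i,t)\,dt+(\omega_L,\varrho).$$
The summands of the second sum are independent, centered and $O(1/L)$. The last term has $L^2$ norm $O(n^{\kappa d_0-1}\log n)=o(n^{-1/2}/L)$. ∎

**Upper bound in Theorem 4.3.** We have $U(x)-d=-\int\omega_L'(t)(s(x,t)-dt)\,dt$. By (B.3), $\mathbb E(U-d)^4\le C/L^2$ uniformly over the class. Thus $\mathbb VU\le C/L$. Apply Theorems 3.2(ii) and 4.2. ∎

**Theorem 4.4.** By (B.4), $\sqrt L(U-d)\Rightarrow-\sigma\int\omega'\mathbf B$, which has law $N(0,\sigma^2\int\omega^2)$. The fourth moment bound then gives $L\,\mathbb VU\to\sigma^2\int\omega^2$. Since $U$ is bounded and $L=o(n)$, Lindeberg's theorem and Theorem 4.2 give the stated limit.

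The sample variance of the $U(\mathbf X_i)$ is $\mathbb VU+O_P(n^{-1/2})$. By Theorem 3.1, the root mean square of the differences $\int\omega_L\hat b_i-U(\mathbf X_i)$ is $O_P(n^{-1/4})$. Hence $\hat v/\mathbb VU\to1$ in probability when $\sigma>0$. ∎

**Theorem 4.5.** Let $\Gamma(t)=\int Z(x,t)^{q-1}d\mu(x)$. Each derivative of $G_t(x,\cdot)$ in $(x,t)$ of order at most $D+1$ has Lipschitz norm at most $Ce^{CL}$. Assumption (2) and Sobolev's inequality on $B(0,\Lambda)\times[0,L]$ give $\sup|\hat Z-Z|=O_P(n^{-1/2}e^{CL})$.

On $J$ we have $Z\ge ce^{-Ct}$. So $Z^{q-1}$ and its $t$-derivative have Lipschitz norms at most $Ce^{CL}$ there. A second use of (2), with Sobolev's inequality in $t$, shows that for small $\kappa$
$$\delta_n:=\sup_{[0,L]}|\hat\Gamma/\Gamma-1|=O_P(n^{-1/2+C_1\kappa}),$$
where $C_1$ depends only on $\mu$ and $q$.

Work on the event $\delta_n\le1/2$. By (1), $\tilde\tau=\tau+O(1/L)$. Apply Theorem 3.3 to $a_q$, and call its constant $c_q$. This constant is positive by (1). For large $n$, the triple $(\tau,w_\star,c_q)$ is feasible and has objective value $O(\delta_n+1/n)$.

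Put $\Delta=\hat\tau-\tau$ and $v(u)=e^{-\Delta u}\hat w(u)$. Since $|\Delta|\le2L^{-3/4}$, we have $e^{|\Delta|L}=n^{o(1)}$. Near-optimality therefore gives, on $I$,
$$(v*a_q)(t)=\hat c\,e^{-\Delta t}+O(\eta),\qquad\eta=n^{o(1)}(\delta_n+1/n).$$
Convolve with $w_\star$. For $t\in[3L/10,4L/5]$,
$$c_q\int v=\hat c\,W_\star(\Delta)\,e^{-\Delta t}+O(\eta).$$
The formula in Appendix D gives $W_\star(\Delta)\to1$. Subtract the identities at the two endpoints and use $\hat c\ge1/L$. This yields $|\Delta|\le n^{o(1)}(\delta_n+1/n)$. Take $\kappa<\min(\epsilon,1/2)/C_1$. ∎

## APPENDIX F. PROOFS OF THE LOWER BOUNDS

**Lower bound in Theorem 4.3.** The idea is to hide all but $O(\log n)$ digits of each sample by a small random deformation.

Place the middle-third Cantor set on the first coordinate axis. Let $T_0$ equal $3x$ and $3x-2e_1$ on the $1/8$-neighborhoods of its two halves. Let $\mu_p$ choose the left half independently at each generation with probability $p\in[1/4,1/3]$. Its dimension is $-(p\log p+(1-p)\log(1-p))/\log3$, whose derivative in $p$ is bounded below on this interval.

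Set $m=\lceil5\log n\rceil$ and $\varepsilon=3^{-(r+2)m}$. For each interval $v$ of generation $m$, take a smooth bump $\chi_v$ equal to one near $v$. We choose these bumps as rescaled translates of one function, with disjoint supports. Define
$$F(x)=x+\varepsilon e_1\sum_v\vartheta_v\chi_v(x),$$
with $\vartheta_v$ independent and uniform on $[0,1]$. Then $\|F-\mathrm{id}\|_{C^{r+1}}=O(3^{-m})$, and $F$ is a translation near each $v$.

Take $T=FT_0F^{-1}$, with $\psi=-\log p$ and $\psi=-\log(1-p)$ near the two halves. For large $n$, every $F_*\mu_p$ belongs to $\mathcal R(\Lambda,r,\Lambda')$. It has the same dimension as $\mu_p$.

Draw $\mathbf X_1,\dots,\mathbf X_n$ from $\mu_p$. They lie in distinct intervals $v$ except with probability at most $n^2(5/8)^m=o(1)$. Hence the law of $(F(\mathbf X_i))_i$, averaged over $F$, is within $o(1)$ in total variation of the law of $(\mathbf X_i+\varepsilon\vartheta_ie_1)_i$, with independent uniform $\vartheta_i$. Truncating each $\mathbf X_i$ after $m'=(r+3)m$ digits changes the latter law by at most $n3^{-m'}/\varepsilon=o(1)$.

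Up to $o(1)$, the data are therefore a randomization of $nm'$ Bernoulli$(p)$ variables, by a rule that does not depend on $p$. Choose $p_0,p_1$ at distance $c(nm')^{-1/2}$. For small $c$, Pinsker's inequality puts the two averaged laws within total variation $1/2$. Le Cam's two-point inequality bounds the risk below by $c/(nm')\asymp1/(n\log n)$. ∎

**Theorem 4.1.** For large $\lambda$, consider the uniform measure on the two-piece Cantor set in $[0,1]e_1$ with ratio $e^{-\lambda}$. Its dimension is $d_\lambda=(\log2)/\lambda$.

For either contraction $\phi$, we have $Z(\phi x,t+\lambda)=\frac12Z(x,t)+O(\exp(-e^{2t}))$, and similarly for $\partial_tZ$ with error $O(\exp(-\frac34e^{2t}))$. Since $Z\ge ce^{-t}$, the profile equals a nonnegative $\lambda$-periodic function $f_\lambda$, of mean $d_\lambda$, up to $O(\exp(-e^{2t}/2))$. For $t\ge\log L$ this error is $o(1/n)$.

For $u\in[\lambda/8,7\lambda/8]$, the kernel at scale $j\lambda+u$ is close to one on the piece of generation $j+1$ containing $x$, and the other pieces contribute $o(2^{-j})$. So $Z(x,j\lambda+u)=2^{-j-1}(1+o(1))$ as $\lambda\to\infty$, uniformly in $j$, $u$ and $x$. Consequently $\int_{\lambda/8}^{7\lambda/8}f_\lambda=o(1)$, whereas a full period has mass $\log2$. The first Fourier coefficient of $f_\lambda$ thus has modulus at least $1/(4\lambda)$ for large $\lambda$.

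Dilating the set by $e^\beta$ shifts the profile by $\beta$. All these measures with $\lambda\in[\lambda_0,2\lambda_0]$ and $\beta\in[0,\lambda]$ belong to $\mathcal R(\Lambda,r,\Lambda)$, for some $\Lambda$ depending only on $\lambda_0$.

Suppose the theorem fails along a subsequence. Then Theorem 3.1 gives, for all these $\lambda,\beta$,
$$\Big|\int w_n(t)f_\lambda(t+\beta)\,dt-d_\lambda\Big|\le Cn^{-\epsilon}.$$
Put $W(z)=\int w_n(t)e^{zt}dt$. The zeroth and first Fourier coefficients in $\beta$ show that $W(0)\to1$, and that $|W|\le Cn^{-\epsilon}$ on the segment $i[\pi/\lambda_0,2\pi/\lambda_0]$. On the disc $|z|\le4\pi/\lambda_0$ we have $|W|\le Bn^{4\pi\kappa/\lambda_0}$.

Let $\gamma>0$ be the harmonic measure at zero of the segment in the slit disc. By scale invariance, it does not depend on $\lambda_0$. Subharmonicity of $\log|W|$ gives
$$|W(0)|\le(Cn^{-\epsilon})^\gamma\big(Bn^{4\pi\kappa/\lambda_0}\big)^{1-\gamma}.$$
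This tends to zero if $\lambda_0>4\pi\kappa/(\epsilon\gamma)$, a contradiction. ∎
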